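# Universal Recognition from a Fraction of the Views: Sharp Thresholds and the Optimal Recognition Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moses and Ullman proved that a recognition function for weak perspective images of general 3D point objects cannot discriminate between any two objects if it errs on less than half of the viewing sphere. Their theorem uses a smoothness assumption, under which the errors of all nearby objects are counted together. In this paper we find the sharp limits with and without this assumption. With it, half of the sphere can be replaced by the whole sphere: two recognizable directions common to nearby objects suffice. Without it, one half is the exact threshold for Borel functions. If every object is recognized from a fraction at least $1/2+\delta$ of its views, for some $\delta>0$, then all objects outside a set of Hausdorff codimension at least one receive the same name. This fails for $\delta=0$. Below the threshold we find the asymptotic tradeoff between discrimination and recognition. For objects made of $n$ independent standard Gaussian points, divided into classes of probability at most $1/K$, the average fraction of recognized views is at most $(1+o(1))\sqrt{\ln\ln K/(2\ln K)}$ as $K\to\infty$, uniformly in $n$. This bound, including its constant, is attained when $n/\ln K\to\infty$.

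**Keywords:** object recognition, invariance, viewing sphere, Brascamp–Lieb inequality

## 1. Introduction

A single image does not reveal the depths of the points that appear in it. As a result, no nontrivial property of a general 3D point set can be read from all of its images. A recognition system, however, need not succeed on every image, and a property that can be read from many viewpoints may still be useful. In this paper we ask how large the set of such viewpoints can be.

### 1.1. Imperfect recognition

Following Moses and Ullman (1998), a recognition function is *universal* if it applies to all objects, and *imperfect* if it may fail on some views of each object. The directions on which it fails are called *confusable*.

Confusable directions can be counted in two ways. One can take their union over all the objects in a small neighborhood. A bound on this union is the *smoothness assumption* of Moses and Ullman. Alternatively, one can count them for each object separately, which gives the error rate on that object. A bound of the second kind is much weaker, since small sets that vary irregularly with the object may together cover the sphere.

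### 1.2. The goal of this paper

We address three questions. What fraction of recognizable views rules out discrimination under the smoothness assumption? What fraction does so without it? When discrimination is possible, how must the fraction decrease as the number of discriminated classes grows?

### 1.3. Previous results and summary of our results

The non-existence of universal view invariants was established by Clemens and Jacobs (1991), Burns, Weiss and Riseman (1992), and Moses and Ullman (1992). Burns *et al.* allow exceptional sets of objects and of views, both of measure zero. Proposition 2 of Moses and Ullman (1998) allows errors on less than half of the sphere, under the smoothness assumption. They also remark that their conclusion fails without this assumption.

Related studies treat the likelihood and stability of views (Weinshall and Werman, 1997), the classes of objects that admit invariants (Basri and Moses, 1999), and the cameras for which two point sets share an image (Ottaviani and Thomas, 2026). We know of no earlier strengthening of the half-sphere theorem.

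We prove three results for ordered point sets under weak perspective projection.

- Under the smoothness assumption, any positive fraction of recognizable views rules out discrimination. Two directions suffice, and one does not (Proposition 1). The proof is elementary.
- Without smoothness, for Borel functions, a fraction bounded away from one half from above rules out discrimination outside a set of dimension at most $3n-1$ in $\mathbb R^{3n}$. The threshold is sharp, and so is the dimension for $n\ge4$ (Proposition 2).
- For Gaussian objects in Borel classes of probability at most $1/K$, the best average recognition rate is asymptotic to $\sqrt{\ln\ln K/(2\ln K)}$ when $K\to\infty$ and $n/\ln K\to\infty$. The upper bound holds for all $n$ (Proposition 3).

Proposition 2 combines the velocity averaging argument of Golse *et al.* (1988) with a criterion for constant functions from the work of Bourgain, Brezis and Mironescu (see Brezis, 2002). Proposition 3 is related to the extraction of common randomness from correlated sources. For that problem Bogdanov and Mossel (2011) paired a hypercontractive upper bound with a random code, and Liu *et al.* (2016) used Brascamp–Lieb inequalities. We follow the same general plan. In our problem a fixed view gives no bound at all, since it reveals two coordinates of every point exactly. The main work is to combine many nearly coplanar views without losing the constant.

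Section 2 gives the definitions, and Sections 3–5 present the three results. Section 6 summarizes them. The technical claims are proved in the Appendix.

## 2. Recognition functions and recognition rates

An *object* is a list $O=(p_1,\dots,p_n)$ of $n\ge3$ points in space, regarded as a $3\times n$ matrix or as a point of $\mathbb R^{3n}$. The universe $\mathcal U$ is a connected open subset of $\mathbb R^{3n}$. This covers both the universal case and the class of objects close to a prototype.

Let $\sigma$ be the uniform probability measure on the viewing sphere $S^2$. We often use the fact that, for a unit vector $e$,

$$\sigma\{v:|v\cdot e|\le t\}=t\qquad(0\le t\le1).\tag{1}$$

Put $P_v=\mathrm{Id}-vv^T$. The *image* $I(O,v)$ is the list $P_vO$, written in orthonormal coordinates of $v^\perp$. As in Moses and Ullman (1998), we identify images that differ by a translation, rotation, reflection or nonzero scaling.

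A *recognition function* $f$ assigns a name to each image. Each object has a correct name $g(O)$, and objects are discriminated when their correct names differ.

**Definition 1.** The object $O$ is *recognized from* $v$ if $f(I(O,v))=g(O)$. The other directions form the confusable set $E(O)$. We write $\Phi(O,\epsilon)$ for the outer measure of $\bigcup_{|O'-O|<\epsilon}E(O')$.

**Definition 2.** Two objects are *reachable* if they are joined by a finite sequence in $\mathcal U$ in which successive objects have a common image on which both are recognized.

Reachability is an equivalence relation, and reachable objects have the same name. The theorem of Moses and Ullman states that all objects in $\mathbb R^{3n}$ are reachable if every $O$ has an $\epsilon_O>0$ with $\Phi(O,\epsilon_O)<1/2$.

From Section 4 on, $f$ and $g$ are Borel functions with real values. This includes feature vectors, since any Euclidean space has a Borel injection into $\mathbb R$.

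**Definition 3.** The *recognition rate* of $O$ is $r(O)=1-\sigma(E(O))$.

## 3. Recognition under the smoothness assumption

We first show that the bound $1/2$ on $\Phi$ can be raised to $1$. No measurability is needed here.

**Proposition 1.** *Suppose that for every $O\in\mathcal U$ there are a neighborhood $W$ of $O$ and two non-parallel directions from which all objects in $W$ are recognized. Then any two objects in $\mathcal U$ are reachable, and $g$ is constant. In particular, this holds if every $O$ has an $\epsilon_O>0$ with $\Phi(O,\epsilon_O)<1$.*

**Proof:** Fix $O$, and let $v_1,v_2$ be the two directions. Choose a ball $W'$ centered at $O$ and a rotation $R$ about $v_1$ by a small nonzero angle, so that $W'\cup RW'\subset W$. Put $v_3=R^{-1}v_2$. The projections of $v_2$ and $v_3$ to $v_1^\perp$ are nonzero and non-parallel, so $v_1,v_2,v_3$ is a basis.

Suppose that $X$ and $X+v_iz^T$ both lie in $W'$, where $z\in\mathbb R^n$. For $i=1,2$ they share a recognizable image in direction $v_i$. For $i=3$ consider the sequence

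$$X,\qquad RX,\qquad RX+v_2z^T=R(X+v_3z^T),\qquad X+v_3z^T.$$

It lies in $W$, and its successive pairs have the same image in the directions $v_1$, $v_2$ and $v_1$, respectively. Thus the two objects are reachable in all three cases.

Every object sufficiently close to $O$ has the form $O+\sum_{i=1}^3v_iz_i^T$ with all partial sums in $W'$. It is therefore reachable from $O$. Hence the reachability classes are open, and since $\mathcal U$ is connected there is only one.

Finally, if $\Phi(O,\epsilon_O)<1$, the directions from which all nearby objects are recognized do not form a null set. They therefore include two non-parallel directions. □

One direction is not enough. For any nonconstant $f$ and fixed $v_0$, the names $g(O)=f(I(O,v_0))$ are nonconstant on $\mathbb R^{3n}$, and every object is recognized from $v_0$.

## 4. Recognition without the smoothness assumption

We now constrain only the rate of each object. Nearby objects need not have any recognizable direction in common, so the preceding sequences are unavailable.

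### 4.1. More than half of the views

**Proposition 2.** *Let $f$ and $g$ be Borel. Suppose that every object in $\mathcal U$ has a neighborhood $W$ and a number $\delta>0$ such that*

$$r(O)\ge\tfrac12+\delta\tag{2}$$

*for almost every $O\in W$. Then there is a name $g_0$ such that $g=g_0$ almost everywhere in $\mathcal U$. If (2) holds at every point of these neighborhoods, then $\{g\ne g_0\}$ has Hausdorff dimension at most $3n-1$.*

**Proof:** The idea is that the fraction of views that vote for a given name is too regular a function of the object to jump across one half.

Let $\Omega=\{(v,Y):v\in S^2,\ Y\in(v^\perp)^n\}$, with the measure $d\sigma(v)\,dY$. For a bounded Borel function $h$ on $\Omega$ put

$$Th(O)=\int h(v,P_vO)\,d\sigma(v).$$

For a ball $D\subset\mathbb R^{3n}$, let $\Omega_D$ be the compact set $\{(v,P_vO):v\in S^2,\ O\in\overline D\}$. The following averaging estimate is proved in the Appendix.

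**Claim 1.** *For every $\chi\in C_c^\infty(D)$ there is a constant $C$, independent of $h$, such that*

$$\int(1+|\xi|)\,\big|\widehat{\chi Th}(\xi)\big|^2\,d\xi\le C\|h\|^2_{L^2(\Omega_D)}.$$

We also use Proposition 1 of Brezis (2002): a measurable function $u$ on a connected open set $D_0\subset\mathbb R^d$ is constant almost everywhere if

$$\int_{D_0}\int_{D_0}\frac{|u(x)-u(y)|}{|x-y|^{d+1}}\,dx\,dy<\infty.\tag{3}$$

Take a ball $D_0\subset W$, a larger ball $D$, and $\chi\in C_c^\infty(D)$ equal to $1$ on $D_0$. Fix a rational $t$. Let $h$ be the indicator of $\{f\le t\}$, let $F=Th$, and let $u$ be the indicator of $\{g\le t\}$. By (2), almost everywhere in $D_0$ we have $F\ge\frac12+\delta$ where $u=1$, and $F\le\frac12-\delta$ where $u=0$. Hence

$$|u(x)-u(y)|\le(2\delta)^{-2}|F(x)-F(y)|^2$$

for almost all $x,y\in D_0$. Plancherel's theorem gives the standard identity

$$\iint\frac{|\phi(x)-\phi(y)|^2}{|x-y|^{d+1}}\,dx\,dy=C_d\int|\xi|\,|\hat\phi(\xi)|^2\,d\xi.$$

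Taking $\phi=\chi F$ and $d=3n$, we obtain (3) from Claim 1. So $u$ is almost everywhere constant on $D_0$. This holds for every rational $t$, and therefore $g$ is almost everywhere constant on $D_0$. By connectedness the constant, $g_0$, is the same throughout $\mathcal U$.

For the second assertion we adapt the energy method of Kaufman (1968). Now let $h$ be the indicator of $\{f=g_0\}$, and let $F=Th$. Then $F>1/2$ almost everywhere in $\mathcal U$, while $F<1/2$ at every point of $Z=\{g\ne g_0\}$.

Suppose that $\dim Z>3n-1$. By Frostman's lemma and the Fourier formula for energy (Mattila, 1995, Chapters 8 and 12), there are a ball $D_0\subset\mathcal U$ and a probability measure $\lambda$, compactly supported in $Z\cap D_0$, with

$$\int|\hat\lambda(\xi)|^2|\xi|^{-1}\,d\xi<\infty.$$

Choose $D$ and $\chi$ as before. Let $\lambda_s$ be mollifications of $\lambda$, supported in $D_0$ and tending to $\lambda$ as $s\to0$. Since $|\hat\lambda_s|\le|\hat\lambda|$, Claim 1 and the Cauchy–Schwarz inequality give

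$$\Big|\int Th'\,d\lambda_s\Big|\le C'\|h'\|_{L^2(\Omega_D)}$$

for every bounded Borel $h'$, uniformly in $s$.

Thus the images of $\sigma\times\lambda_s$ under $(v,O)\mapsto(v,P_vO)$ have densities bounded in $L^2(\Omega_D)$. They converge weakly, as measures, to the image of $\sigma\times\lambda$. The limit therefore has an $L^2$ density, and the convergence also holds weakly in $L^2$. Testing against $h$ gives

$$\int F\,d\lambda=\lim_{s\to0}\int F\,d\lambda_s\ge\tfrac12.$$

This contradicts $F<1/2$ on $Z$. □

### 4.2. Sharpness of the threshold and of the dimension

*The margin $\delta$ is necessary.* Let $g=1$ if $|p_2-p_1|>|p_3-p_1|$, and $g=0$ otherwise. Let $f$ apply the same rule to the image. Both names occur on open sets. Write $x=p_2-p_1$ and $x'=p_3-p_1$. If either vector is zero, then $r=1$. Otherwise

$$\zeta(v)=\ln\frac{|P_vx|}{|x|}-\ln\frac{|P_vx'|}{|x'|}$$

has a symmetric distribution, because a reflection exchanges the directions of $x$ and $x'$. With $s=\big|\ln(|x|/|x'|)\big|$, it follows that

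$$r(O)\ge\tfrac12+\tfrac12\,\sigma\{|\zeta|<s\}.$$

At a direction perpendicular to $x$ and $x'$, the function $\zeta$ is continuous and vanishes. Hence $r\ge1/2$ for every object, and $r>1/2$ for almost every object.

*The dimension $3n-1$ is attained for $n\ge4$.* Let $A\subset\mathbb R^2$ be a Borel set of area zero and dimension two. Put $g=1$ if $p_1,p_2,p_3$ are not collinear and

$$p_4-p_1-s(p_2-p_1)-t(p_3-p_1)=0\quad\text{for some }(s,t)\in A,\tag{4}$$

and $g=0$ otherwise. Again let $f$ apply the same rule to the image.

If the four points are coplanar, almost every view preserves their affine relations. If they are not, then $f=1$ only when $v$ is parallel to the left side of (4) for some $(s,t)\in A$, and these directions form a null set. Thus $r=1$ for every object. The set $\{g=1\}$ is locally bi-Lipschitz to the product of $A$ with an open subset of $\mathbb R^{3n-3}$, so its dimension is $3n-1$.

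## 5. Recognition from a small fraction of the views

Below one half, discrimination is possible. To measure how fine it can be, we take $\mathcal U=\mathbb R^{3n}$ with the standard Gaussian measure $\gamma$. After centering and normalizing the size, this is the uniform distribution on configurations.

**Definition 4.** The *optimal rate* $r^*(K,n)$ is the supremum of $\int r\,d\gamma$ over all Borel $f$ and $g$ such that $\gamma\{g=j\}\le1/K$ for every name $j$.

In particular, the definition covers $K$ equally likely classes. Put

$$q_K=\sqrt{\frac{\ln\ln K}{2\ln K}}.$$

**Proposition 3.** *As $K\to\infty$:*

1. *$r^*(K,n)\le(1+o(1))\,q_K$, uniformly in $n$.*
2. *If $n/\ln K\to\infty$, then $r^*(K,n)=(1+o(1))\,q_K$.*

### 5.1. The upper bound

We treat one name at a time. Let $B$ be a Borel set of images, and put

$$B_v=\{O:I(O,v)\in B\},\qquad \nu=\gamma(B_v),\qquad F(O)=\sigma\{v:O\in B_v\}.$$

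By rotation invariance, $\nu$ does not depend on $v$. The main estimate bounds the measure of the objects that have many views in $B$.

**Proposition 4.** *Let $0<b<a$. There is $q_0>0$, depending only on $a$ and $b$, such that if $0<q<q_0$ and $\nu^{q^2}\le q$, then*

$$\gamma\{F\ge aq\}\le q^{\,b^2-1}\,\nu.$$

**Proof:** We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998; for this form see Barthe *et al.*, 2011, Section 3.1). Let $\Pi_i$ be orthogonal projections of a Euclidean space with standard Gaussian measure $\gamma$, and let $c_i\ge0$ satisfy $\sum c_i\Pi_i\preceq\mathrm{Id}$. If membership of $x$ in the Borel set $A_i$ depends only on $\Pi_ix$, then

$$\gamma\Big(\bigcap_iA_i\Big)\le\prod_i\gamma(A_i)^{c_i}.\tag{5}$$

For a tuple of directions $V=(v_1,\dots,v_k)$ define its *width* $w(V)\ge0$ and its *spread* $d(V)$ by

$$w(V)^2=\min_{Q\succeq0,\ \operatorname{tr}Q=1}\ \max_i\,v_i^TQv_i,\qquad d(V)=\min_i\max_j|P_{v_i}v_j|.$$

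A minimizing $Q$ has an eigenvalue of at least $1/3$. The corresponding unit eigenvector $e$ satisfies

$$|v_i\cdot e|\le2w(V)\quad\text{for all }i.\tag{6}$$

Write $w=w(V)$. By the minimax theorem there are weights $\theta_i\ge0$ with sum $1$ such that $\sum\theta_iv_iv_i^T\succeq w^2\,\mathrm{Id}$. Hence $\sum(1+w^2)\theta_iP_{v_i}\preceq(1-w^4)\mathrm{Id}$. By (5), if each $A_i\subset\mathbb R^{3n}$ depends only on $P_{v_i}O$, then

$$\gamma\Big(\bigcap_iA_i\Big)\le\Big(\max_i\gamma(A_i)\Big)^{1+w(V)^2}.\tag{7}$$

We need two claims, both proved in the Appendix. The first says that a sample from a set of directions is nearly as wide as a band of the same measure.

**Claim 2.** *Let $0<c<a$. There are an integer $k\ge3$ and numbers $\kappa,q_1>0$, depending only on $a$ and $c$, with the following property. If $0<q<q_1$ and $G\subset S^2$ is Borel with $\sigma(G)\ge aq$, then at least half of $G^k$, in measure, consists of tuples with*

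$$w(V)\ge cq\qquad\text{and}\qquad w(V)\,d(V)\ge\kappa q.\tag{8}$$

The second says that a typical image in $B$ is compatible with few other directions. Let $M_v$ denote conditional expectation given $P_vO$, that is, integration over the Gaussian depths along $v$. For $N\ge1$ define

$$C_{v,u}=\{O\in B_v:\ M_v\mathbf 1_{B_u}(O)\ge q^N\}.$$

This set depends only on $P_vO$, and

$$\gamma\big((B_v\cap B_u)\setminus C_{v,u}\big)=\int_{B_v\setminus C_{v,u}}M_v\mathbf 1_{B_u}\,d\gamma\le q^N\nu.\tag{9}$$

**Claim 3.** *If $0<q<1$ and $\nu^{q^2}\le q$, then for every $v$,*

$$\int\gamma(C_{v,u})\,d\sigma(u)\le C_N\,q\,\nu,$$

*where $C_N$ depends only on $N$.*

To deduce the proposition, fix $c\in(b,a)$ and take $k,\kappa$ from Claim 2. Put $N=k+c^2$ and $d_0=\kappa/\sqrt N$. Let $\mathcal V$ be the set of tuples satisfying (8). Apply Claim 2 to $G=\{v:O\in B_v\}$ for each $O$ with $F(O)\ge aq$. Fubini's theorem gives

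$$\tfrac12(aq)^k\,\gamma\{F\ge aq\}\le\int_{\mathcal V}\gamma\Big(\bigcap_iB_{v_i}\Big)\,d\sigma^k(V).\tag{10}$$

By (7), tuples with $w(V)>\sqrt N\,q$ contribute at most $q^N\nu$.

Every other tuple in $\mathcal V$ has $cq\le w(V)\le\sqrt N\,q$ and $d(V)\ge d_0$. Call $(i,j)$ *separated* if $|P_{v_i}v_j|\ge d_0$. For each $i$ there is then a separated pair $(i,j(i))$. Use (9) to replace each $B_{v_i}$ by $C_{v_i,v_{j(i)}}$, and apply (7). These sets have measure at most $\nu$, and $\nu^{c^2q^2}\le q^{c^2}$, so

$$\gamma\Big(\bigcap_iB_{v_i}\Big)\le kq^N\nu+q^{c^2}\sum_{(i,j)\text{ separated}}\gamma(C_{v_i,v_j}).\tag{11}$$

Fix the two directions of a separated pair. Expanding a determinant along the coordinate $e$ of (6) gives $|\det(v_i,v_j,v_l)|\le6w(V)$. Hence each remaining $v_l$ lies within distance $6\sqrt N\,q/d_0$ of the plane spanned by $v_i$ and $v_j$. By (1), the remaining directions range over a set of measure at most $(6\sqrt N\,q/d_0)^{k-2}$.

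We integrate over these directions first, and then over the pair using Claim 3. The right side of (10) is at most

$$(k+1)q^N\nu+k^2q^{c^2}\big(6\sqrt N\,q/d_0\big)^{k-2}C_Nq\nu\ \le\ C\,q^{k+c^2-1}\nu,$$

where $C$ depends only on $a$ and $c$. Dividing by $(aq)^k/2$ and using $c>b$ proves the proposition for small $q$. □

**Proof of Proposition 3, part 1:** Write $q=q_K$. Partition the names into countably many Borel sets, each of probability at most $1/K$ under $g$, by separating the atoms and subdividing the rest. Merging the names in each set does not decrease $r$. We may therefore assume that there are countably many names.

Let $\nu_j$ and $F_j$ be the quantities $\nu$ and $F$ for $B=\{f=j\}$. Then $\sum_j\nu_j=1$ and $r(O)=F_{g(O)}(O)$.

Put $\beta=1/(Kq^2)$. At most $1/\beta$ names have $\nu_j>\beta$, and the objects with these names have total probability at most $q^2$. For all other names, when $K$ is large,

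$$\nu_j^{q^2}\le\beta^{q^2}=(\ln K)^{-1/2}q^{-2q^2}\le q,$$

since $q^{-2q^2}\to1$. Summing Proposition 4 over these names gives, for fixed $0<b<a$ and large $K$,

$$\gamma\{r\ge aq\}\le q^2+q^{b^2-1}.\tag{12}$$

Use (12) once with $1<b<a<2$, and once with $(a,b)=(2,\sqrt3)$. We obtain

$$\int r\,d\gamma\le aq+2q\,\gamma\{r\ge aq\}+\gamma\{r\ge2q\}\le aq+2q\,(q^2+q^{b^2-1})+2q^2=(a+o(1))\,q.$$

No estimate depends on $n$, $f$ or $g$, and $a$ can be taken arbitrarily close to $1$. □

### 5.2. An asymptotically optimal recognition function

The coordinate vectors of an image lie in the span of the coordinate vectors of the object (Ullman and Basri, 1991). We name both the object and the image by the member of a random list that has the longest projection onto its span.

**Proof of Proposition 3, part 2:** Fix $0<\epsilon<1/4$, and put

$$J=\lceil K^{1/(1-3\epsilon)}\rceil,\qquad L=\ln J,\qquad s_1=2L+\epsilon\ln L,\qquad s_2=2L+(1-\epsilon)\ln L.$$

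Let $\mathcal H\subset\mathbb R^n$ be the space of vectors with coordinate sum zero. Its dimension $m=n-1$ satisfies $m/L\to\infty$.

For an object or image $X$, let $\Pi_X$ be the orthogonal projection of $\mathcal H$ onto the span of the centered rows of $X$. Similarities do not change it. For almost every $O$ the range of $\Pi_O$ has dimension three. In that case the range of $\Pi_{I(O,v)}$ is a plane inside it, for every $v$.

Choose independent standard Gaussian vectors $z_1,\dots,z_J\in\mathcal H$. Let $f(Y)$ be the first index $j$ that maximizes $|\Pi_Yz_j|^2$. Let $g(O)$ be the first index that maximizes $|\Pi_Oz_j|^2$, provided that the maximum is at least $s_2$. Otherwise put $g(O)=-|p_2-p_1|/|p_3-p_1|$, or $0$ if this is undefined. Each of these additional names has probability zero.

*The rate.* Fix $O$ with $\Pi_O$ of rank three, and fix $v$. The vectors $x_j=\Pi_Oz_j$ are independent standard Gaussian vectors in three dimensions. The vectors $y_j=\Pi_{I(O,v)}z_j$ are their projections to a fixed plane. We have

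$$\Pr(|x_j|^2\ge s_2)\ge\sqrt{2s_2/\pi}\;e^{-s_2/2}\ge\frac{L^{\epsilon/2}}{J},\qquad \Pr(|y_j|^2\ge s_1)=e^{-s_1/2}=\frac{L^{-\epsilon/2}}{J}.$$

Thus with probability $1-o(1)$ the longest vector, $x_{j^*}$, has squared length at least $s_2$.

Condition on $j^*$ and on such a length. The direction of $x_{j^*}$ is uniform, so by (1) we have $|y_{j^*}|^2>s_1$ with probability at least $\sqrt{1-s_1/s_2}$. Independently of this direction, the other $x_j$ are Gaussian vectors conditioned to lie in a ball of probability at least $1/2$. The probability that any of them has $|y_j|^2\ge s_1$ is at most $2L^{-\epsilon/2}$. If $|y_{j^*}|^2>s_1$ and no other $|y_j|^2$ reaches $s_1$, then $O$ is recognized from $v$. The expectation of $\int r\,d\gamma$ over the list is therefore at least

$$(1-o(1))\sqrt{1-s_1/s_2}=(1-o(1))\sqrt{(1-2\epsilon)(1-3\epsilon)}\;q_K.\tag{13}$$

*The class sizes.* For a standard Gaussian vector $Z\in\mathbb R^m$, the usual Chernoff bound gives, for large $K$,

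$$\Pr\big(\big||Z|^2-m\big|\ge\epsilon m\big)\le2e^{-\epsilon^2m/8}\le J^{-2}.$$

Hence all $|z_j|^2\le(1+\epsilon)m$, except with probability at most $1/J=o(q_K)$. We can therefore fix a list that has this property and attains a rate of the form (13).

Under $\gamma$, the range of $\Pi_O$ is a uniformly distributed subspace. So $|\Pi_Oz_j|^2/|z_j|^2$ is distributed as $(Z_1^2+Z_2^2+Z_3^2)/|Z|^2$. Since $s_2\ge2L$,

$$\gamma\{g=j\}\le J^{-2}+\Pr\Big(Z_1^2+Z_2^2+Z_3^2\ge2L\,\frac{1-\epsilon}{1+\epsilon}\Big)=J^{-\frac{1-\epsilon}{1+\epsilon}+o(1)}\le J^{-(1-3\epsilon)}\le\frac1K$$

for large $K$. Thus $f$ and $g$ are admissible in Definition 4. Since $\epsilon$ is arbitrary, (13) and part 1 complete the proof. □

## 6. Summary and Discussion

Table 1 compares our results with the earlier ones.

*Table 1.* Limits on universal recognition of point objects. The last two rows concern Borel functions.

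| Setting | Earlier result | This paper |
|---|---|---|
| Errors of nearby objects counted together | One name if errors cover less than half of the sphere | One name if two non-parallel directions are free of errors |
| Errors counted for each object | One name almost everywhere if $r=1$ almost everywhere | The same if $r\ge\frac12+\delta$ almost everywhere; false for $\delta=0$ |
| Gaussian objects, classes of probability at most $1/K$ | None known to us | Average rate at most $(1+o(1))q_K$; attained if $n/\ln K\to\infty$ |

The fraction one half is not the threshold under the smoothness assumption, but it is the exact threshold once that assumption is removed. Moses and Ullman observed that nontrivial partitions then exist even with very few confusable views. Proposition 2 shows that in any such Borel partition one class contains almost all the objects.

Proposition 3 limits universal functions that are used only to sort objects into classes. To maintain an average rate $p$ with $K$ equally likely classes, one needs $\ln K\le(1+o(1))\,p^{-2}\ln(1/p)$ as $p\to0$, however many feature points are measured.

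We have not determined the optimal rate when $n=O(\ln K)$, where our upper bound remains valid but need not be attained. The corresponding questions for perspective projection and for changes of illumination are also not treated here.

## Appendix: Proofs of the claims

**Proof of Claim 1:** Put $H_v(O)=\chi(O)h(v,P_vO)$. Let $\partial_{i,v}$ be the derivative that moves $p_i$ in the direction $v$. This motion does not change $P_vO$. Hence $\partial_{i,v}H_v=(\partial_{i,v}\chi)\,h(v,P_vO)$ in the sense of distributions.

Write $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_i\in\mathbb R^3$, and put $\omega(\xi,v)=1+\sum_i(v\cdot\xi_i)^2$. By Plancherel's theorem and the boundedness of $D$,

$$\iint\omega\,|\hat H_v|^2\,d\xi\,d\sigma\le C\int\!\!\int_D|h(v,P_vO)|^2\,dO\,d\sigma\le C'\|h\|^2_{L^2(\Omega_D)}.$$

Some $\xi_i$ has length at least $|\xi|/\sqrt n$, so by (1),

$$\int\frac{d\sigma(v)}{\omega(\xi,v)}\le\int_0^1\frac{dt}{1+t^2|\xi|^2/n}\le\frac{C_n}{1+|\xi|}.$$

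Since $\widehat{\chi Th}=\int\hat H_v\,d\sigma(v)$, the Cauchy–Schwarz inequality gives

$$(1+|\xi|)\,|\widehat{\chi Th}(\xi)|^2\le C_n\int\omega(\xi,v)\,|\hat H_v(\xi)|^2\,d\sigma(v).$$

Integrating over $\xi$ proves the claim. □

**Proof of Claim 2:** Choose $\epsilon>0$ with $(1-\epsilon)a>c$. Call a set $\{v\in S^2:v^TAv\le1\}$, with $A$ symmetric, a *quadric region*. These sets are preimages of half-spaces under $v\mapsto vv^T$, so they form a class of finite VC dimension.

For such a class, empirical frequencies converge to probabilities uniformly over the class, at a rate independent of the distribution (Vapnik and Chervonenkis, 1971). Hence there is $k=k(\epsilon)\ge3$ such that, for at least half of the tuples $V\in G^k$,

$$\text{every quadric region containing }V\text{ has measure at least }(1-\epsilon)aq.\tag{14}$$

We show that (14) implies (8) for small $q$.

Let $Q\succeq0$ have trace $1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$. For $0<t<1/2$,

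$$\sigma\{v:v^TQv\le t^2\}\le\frac{t}{\sqrt{1-2t}}.\tag{15}$$

Indeed, if $\lambda_2\le t$, then $\lambda_1\ge1-2t$, and (1) applies. If $\lambda_2>t$, then on this set the component of $v$ along the third eigenvector has absolute value at least $\sqrt{1-t}$. The measure is then at most $1-\sqrt{1-t}\le t$.

If $w(V)<cq$, then (15) with $t=cq$ contradicts (14) for small $q$. This proves the first inequality in (8).

Now write $w=w(V)$ and $d=d(V)$. Both are positive, since $w>0$ implies that $V$ spans $\mathbb R^3$. Take $e$ from (6), and an index $i$ attaining the minimum in the definition of $d$. The quadric region

$$\Big\{v:\frac{(v\cdot e)^2}{4w^2}+\frac{|P_{v_i}v|^2}{d^2}\le2\Big\}$$

contains $V$. It lies in the band $|v\cdot e|\le3w$, and in two caps of radius $O(d)$ about $\pm v_i$. The caps meet each circle $\{v\cdot e=\text{const}\}$ in length $O(d)$, and the band has angular width $O(w)$. The region therefore has measure at most $C_0wd$, for an absolute constant $C_0$. By (14), $wd\ge cq/C_0$, and we take $\kappa=c/C_0$. □

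**Proof of Claim 3:** Fix $v$. Put $\Lambda=\sqrt{252(2N+3)}$ and $t=\Lambda q$. We prove the claim with $C_N=3\Lambda+1$, and may assume $3t\le1$.

Call a pair of directions $(u,u')$ *transverse* if $0<|P_vu'|\le|P_vu|$ and $u'$ is at distance at least $t$ from the plane spanned by $v$ and $u$. We first show that for such a pair

$$\rho:=\|P_uP_vP_{u'}\|\le1-t^2/126.\tag{16}$$

Complete $v$ and $e'=P_vu/|P_vu|$ to an orthonormal basis $v,e',e$. Write $u'=\alpha v+\alpha'u+\tau e$. Transversality gives $|\tau|\ge t$, $|P_vu|\ge t$, $|\alpha'|\le1$ and $|\alpha|\le2$. For a unit vector $x$ let $\mu=\max(|x\cdot u'|,|x\cdot v|,|x\cdot u|)$. Then

$$t|x\cdot v|\le\mu,\qquad t|x\cdot e'|\le2\mu,\qquad t|x\cdot e|\le4\mu,$$

so $t^2\le21\mu^2$.

Apply $P_{u'}$, $P_v$ and $P_u$ to $x$ in turn, and let $l_1,l_2,l_3$ be the lengths of the components removed. The triangle inequality gives $\mu\le l_1+l_2+l_3$. Hence

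$$1-|P_uP_vP_{u'}x|^2=l_1^2+l_2^2+l_3^2\ge\mu^2/3\ge t^2/63,$$

which proves (16).

Next, let $O$ and $O'$ be standard Gaussian objects with $P_vO=P_vO'$ and independent depths along $v$. They are linear functions of one standard Gaussian vector in $\mathbb R^{4n}$. The vectors $P_uO$ and $P_{u'}O'$ are standard Gaussian in their respective spaces, with cross-covariance $P_uP_vP_{u'}$ at each point and zero between different points. They are therefore the coordinates of two orthogonal projections $\Pi,\Pi'$ of $\mathbb R^{4n}$ with $\|\Pi\Pi'\|=\rho$.

Such projections satisfy $\Pi+\Pi'\preceq(1+\rho)\mathrm{Id}$. We apply (5) with both exponents equal to $1/(1+\rho)$; this case is Gaussian hypercontractivity (Nelson, 1973). For a transverse pair it gives

$$\int M_v\mathbf 1_{B_u}\cdot M_v\mathbf 1_{B_{u'}}\,d\gamma=\Pr(O\in B_u,\ O'\in B_{u'})\le\nu^{2/(1+\rho)}\le\nu^{1+t^2/252}\le q^{2N+3}\nu.$$

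On $C_{v,u}\cap C_{v,u'}$ the integrand is at least $q^{2N}$. Consequently,

$$\gamma(C_{v,u}\cap C_{v,u'})\le q^3\nu.\tag{17}$$

Finally, let $S(O)=\{u:O\in C_{v,u}\}$ and $s(O)=\sigma(S(O))$. The pairs in $S(O)^2$ with $0<|P_vu'|\le|P_vu|$ have measure at least $s^2/2$. By (1), those among them that are not transverse have measure at most $st$. If $s\ge3t$, the transverse pairs in $S(O)^2$ thus have measure at least $s^2/2-st\ge t^2$.

Integrating (17) over all transverse pairs gives $t^2\gamma\{s\ge3t\}\le q^3\nu$, and so $\gamma\{s\ge3t\}\le q\nu$. Since $s$ vanishes outside $B_v$,

$$\int\gamma(C_{v,u})\,d\sigma(u)=\int s\,d\gamma\le3t\nu+q\nu=(3\Lambda+1)\,q\nu.\qquad\square$$
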